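\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.25in,10in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tree}{\mathrm{tree}}
\newcommand{\panel}{\mathrm{panel}}

\begin{document}
\title{Policy Learning With Latent Groups: How Many Covariates Must a Treatment Guideline Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policymaker may have hundreds of measurements on past patients, but can ask a physician to collect only some of them on the next one. In this paper, I determine the welfare cost of that restriction when confounding and treatment effects are driven by a bounded number of latent groups. The groups have unknown means and unknown, well-separated covariance matrices. Covariates satisfy a concentration condition within groups, outcomes are bounded, overlap holds, and the sample size $N$ and the number of covariates $p$ are polynomially related. Let $n=\min(N,p)$. Against an oracle that observes the group, the minimax regret of a learned decision tree of depth $k$ is of order
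\[
N^{-1/2}+\exp\{-\Theta(k^2n\log n/p^2)\}.
\]
For rules that read a fixed list of $k$ covariates, the same formula holds without the factor $\log n$. When $p\ge N$, the depth required for root-$N$ regret is therefore of order $p/\sqrt N$. A polynomial-time procedure attains these rates from observational data without group labels. The lower bounds hold for Gaussian groups, even if the groups of all sampled patients are disclosed.

\medskip
\noindent\textbf{JEL Codes:} C14; C38; C44; C55; I18.\\
\textbf{Keywords:} Policy Rule, Minimax Regret, Unobserved Heterogeneity, Decision Trees, Clinical Practice Guidelines.
\end{abstract}

\section{Introduction}

Treatment guidelines are written with much more information than is available when they are applied. Their authors can study a cohort with extensive laboratory and survey records. The physician who follows them has to order each test and ask each question. A useful theory of guidelines should therefore say how many items must be collected from a new patient, and how that number depends on the cohort from which the guideline was learned.

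Langevin (2026a) proposes a framework in which this question is particularly acute. Patients belong to a few latent groups, and treatment is unconfounded within each group. The groups are recovered from many covariates whose covariance matrices differ across groups, even if their means do not. His root-$N$ result for treatment effects lets the number of covariates $p$ outgrow the sample size $N$. Since a classifier based on all $p$ covariates is impractical, he replaces it with a rule that uses a few of them, implemented as a decision tree. He points out that this sacrifices accuracy and measures the loss in an application to Hepatitis C. He leaves open how small the loss can be made, and by which rule.

In this paper, I answer that question in the minimax sense. I keep the causal model, with perfect adherence, and impose quantitative conditions on the covariates: they are concentrated within groups, and the squared Frobenius distance between any two covariance matrices is proportional to $p$. The group means are unrestricted, no sparsity is assumed, and $N$ and $p$ may have any polynomial relation. Write $n=\min(N,p)$.

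The first contribution is a pair of matching bounds. The minimax regret of a tree that reads $k$ covariates is of order
\[
N^{-1/2}+\exp\{-\Theta(k^2n\log n/p^2)\},
\]
where only the constant in the exponent is left undetermined. Regret vanishes if and only if $k$ is of larger order than $p/\sqrt{n\log n}$, and it reaches the rate $N^{-1/2}$ at a depth of order $p/\sqrt n$. Past patients and present questions are thus substitutes. As long as $N\le p$, the depth required for root-$N$ regret falls like $N^{-1/2}$. Beyond that point, it remains of order $\sqrt p$.

The second contribution separates two meanings of ``few covariates.'' One may fix a list of $k$ items in advance, which I call a \emph{panel}, or let each question depend on earlier answers, as a tree does. I show that the minimax exponent for panels is of order $k^2n/p^2$. Branching is therefore worth a factor of order $\sqrt{\log n}$ in the number of covariates. I also show that, for every pair of well-conditioned Gaussian groups, a tree gathers at most $O(\log p)$ times the information of the best panel of the same size.

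The third contribution is a procedure that attains the bounds. The main difficulty arises when $p$ is much larger than $N$. The estimated difference between two covariance matrices is then almost entirely noise: its operator norm can be of order $p/N$, while that of the true difference is bounded. The procedure nevertheless uses this matrix to choose its follow-up questions. The proof controls its nonlinear errors uniformly over the subspace spanned by the sample, and turns any harmful effect of the unknown means into a second classifier.

This paper relates to three strands of literature. The first is policy learning (Kitagawa and Tetenov, 2018; Athey and Wager, 2021; Zhou et al., 2023), where regret is measured against the best rule in a class and bounded through the complexity of that class. Such bounds are uninformative for trees deeper than $\log_2N$, and the trees needed here are much deeper. I measure regret against an oracle that observes the latent variable, as does Opocher (2026), who studies the trade-off between sample size and the precision of a scalar proxy. Saha et al.\ (2026) estimate causal effects under a categorical confounder by learning a mixture. The second strand is high-dimensional clustering (Ndaoud, 2022; Chen and Zhang, 2021; Couillet and Benaych-Georges, 2016; Langevin, 2026b), in which all covariates of the unit to be classified are available.

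The third strand is the closest mathematically, and concerns reading only part of a vector. Castro et al.\ (2014) study adaptive detection of a small correlated subset. Aaronson and Ambainis (2018) and Bansal and Sinha (2021) prove lower bounds for Forrelation, a query problem built on two \emph{known} Gaussian laws. Bravyi et al.\ (2021) estimate a known quadratic form of unit operator norm to accuracy $\epsilon p$ with $O(\sqrt p/\epsilon)$ queries. The preprint arXiv:2612.25043 shows that the worst-case classical cost of one quantum query, which it reduces to a known bilinear form, is $\Theta(\sqrt{p/\log p})$ adaptively and $\Theta(\sqrt p)$ nonadaptively, with two batches sufficing. My consistency thresholds reduce to these when $N\ge p$, and I claim no priority for the logarithmic benefit of a second batch. What is new is the dependence on the sample. For comparison, applying the $O(\sqrt p/\epsilon)$ bound to the estimated matrix when $N<p$ gives $p^{3/2}/N$ questions. This exceeds $p/\sqrt N$ by the factor $\sqrt{p/N}$, and exceeds $p$ itself when $N<\sqrt p$.

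Section 2 sets out the framework. Section 3 gives the assumptions and the procedure. Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A.

\section{Notation and General Framework}

\subsection{Notation}

A patient has covariates $X\in\mathbb R^p$, a latent group $S\in\{1,\dots,\bar S\}$, a treatment $D\in\mathcal D=\{0,\dots,\bar D\}$ with $\bar D\ge1$, and potential outcomes $Y(d)\in[0,1]$. The econometrician observes $N$ independent copies of $(Y(D),D,X)$. The number of groups is unknown.

Let $Z\in[-1,1]^p$ be the vector obtained by clipping every coordinate of $X$ to $[-1,1]$. Bounded covariates can be rescaled so that $Z=X$. I write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $T\subseteq[p]$, the corresponding subvector and principal submatrix are $x_T$ and $A_T$, and $P_T$ is the coordinate projection. The $j$th row of $A$ is $A_j$. The symbol $\circ$ denotes the entrywise product, and scalar functions act on vectors entrywise.

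\subsection{Feasible Policy Rules and Regret}

Let $\tau_d(s)=\E[Y(d)-Y(0)\mid S=s]$. The regret of a policy rule $\pi:\mathbb R^p\to\mathcal D$ is
\[
\operatorname{Reg}(\pi)=\E\big[\max_d\tau_d(S)-\tau_{\pi(X)}(S)\big],
\]
where the expectation is over a new patient. Under Assumption \ref{a:causal} below, this is the welfare lost relative to the best rule based on $S$.

\begin{definition}
Let $1\le k\le p$. The class $\Pi_{\panel}(k)$ contains all rules that depend on $X$ only through $X_T$, for some fixed $T$ with $|T|\le k$. The class $\Pi_{\tree}(k)$ contains all rules that read at most $k$ coordinates in succession, each chosen as a function of the values already read, and then select a treatment.
\end{definition}

Panels correspond to the feasible class defined in Section 3.4 of Langevin (2026a). The second class contains the usual decision trees of depth $k$ with splits of the form ``is $X_j>u$?'' My lower bounds hold for the whole class, while the upper bounds use only such splits.

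\section{Methods}

\subsection{Assumptions}

Fix positive constants $\eta,\kappa,\gamma$ and $a\ge1$.

\begin{assumption}[Group-wise heterogeneity, unconfoundedness and overlap]\label{a:causal}
For all $s$ and $d$, $\E[Y(d)-Y(0)\mid X,S]=\tau_d(S)$ and $\Pr[S=s,D=d]\ge\eta$. The potential outcomes are independent of $D$ given $S$.
\end{assumption}

\begin{assumption}[Within-group concentration]\label{a:conc}
For every $s$, every convex $1$-Lipschitz function $f$ and every $u>0$,
\[
\Pr\big[\,|f(Z)-\E[f(Z)\mid S=s]|\ge u\mid S=s\big]\le2e^{-u^2/\kappa^2}.
\]
\end{assumption}

\begin{assumption}[Separated covariances]\label{a:sep}
The matrices $\Sigma_s=\Var[Z\mid S=s]$ satisfy $\|\Sigma_s-\Sigma_{s'}\|_F^2\ge\gamma p$ for $s\ne s'$. The means $\mu_s=\E[Z\mid S=s]$ are unrestricted.
\end{assumption}

\begin{assumption}[Polynomial growth]\label{a:growth}
$N^{1/a}\le p\le N^a$.
\end{assumption}

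Assumption \ref{a:causal} is the causal model of Langevin (2026a) with perfect adherence and nonvanishing group shares. It implies $\bar S\le1/\eta$. Assumptions \ref{a:conc} and \ref{a:sep} take the place of his Assumptions 7 and 8, and are not implied by them. Assumption \ref{a:conc} holds for Gaussian groups whose covariances have bounded operator norm, and for Lipschitz transformations of them. By Talagrand's inequality, it also holds for covariates that are independent within groups, including dummies. It forces $\|\Sigma_s\|$ to be bounded, and so excludes strong common factors within a group. Assumption \ref{a:sep} allows the difference between groups to be spread over all $p^2$ entries, each of size $p^{-1/2}$.

The procedure below is tuned using only $(a,\eta,\kappa,\gamma)$. It first recovers the groups in the sample, and then builds a short test for every pair of groups.

\subsection{Classification and Treatment Effect Estimation}\label{s:class}

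\begin{enumerate}
\item Join patients $i$ and $j$ if $\max_{l\ne i,j}|\ip{Z_i-Z_j}{Z_l}|\le n^{0.01}\sqrt p$. For $r\le N/2$, let $U_r=(Z_{2r-1}-Z_{2r})/\sqrt p$ if these two patients lie in the same connected component, and $U_r=0$ otherwise.
\item Let $\varphi(u)=(u,u^2)$. For $i\ne j$, let $K_{ij}$ be the average of $\ip{\varphi(Z_i^\top U_r)}{\varphi(Z_j^\top U_r)}$ over the pairs $r$ containing neither $i$ nor $j$.
\item Put $i$ and $j$ in the same group if $\max_{l\ne i,j}|K_{il}-K_{jl}|\le c_1$, where $c_1$ is a small constant.
\end{enumerate}
The comparison of rows in the last step is borrowed from network analysis (Zhang et al., 2017). The effect $\hat\tau_d(s)$ is the difference between the mean outcomes under treatments $d$ and $0$ in estimated group $s$. If Step 3 does not produce a partition into at most $1/\eta$ groups of size at least $\eta N/2$, or if some group lacks a treatment, the procedure returns a constant rule.

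\subsection{Construction of Feasible Policy Rules}\label{s:rule}

Consider two estimated groups, labelled $1$ and $2$, and a budget $k_0$ that is specified at the end. Put $N'=\lfloor\eta N/20\rfloor$ and $n'=\lfloor\eta n/20\rfloor$. A sampled patient is \emph{fresh} if not yet used in the construction for this pair of groups.

Let $\hat\Sigma_s$ be the average of $VV^\top$ over $n'$ vectors $V=(Z'-Z'')/\sqrt2$, each formed from two fresh patients of group $s$. Take a fresh patient $Z_0$ of group $1$. For a new patient with clipped covariates $Z$, define
\[
A=\hat\Sigma_1-\hat\Sigma_2,\qquad x=(Z-Z_0)/2\in[-1,1]^p .
\]
A \emph{contrast} is the difference between a fresh patient of group $1$ and a fresh patient of group $2$.

\paragraph{Candidates for a panel.} Divide $[p]$ into $\lceil p/\lfloor k_0/2\rfloor\rceil$ blocks of size at most $k_0/2$. Let $\bar\delta$ be the average of $n'$ contrasts. Enlarge each union of two blocks to a set $T$ of size $k_0$. The candidate statistics are $x_T^\top A_Tx_T$ and $\bar\delta_T^\top x_T$, for all these sets $T$.

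\paragraph{Candidates for a tree.} For a small constant $c_0$, set
\begin{equation}\label{e:param}
q=k_0/p,\qquad t^2=c_0\log n,\qquad\theta=t\sqrt{n/k_0},\qquad B=\theta A .
\end{equation}
Let $\hat\delta$ be one contrast, and put
\[
J=\{j:|(A\hat\delta)_j|\le n^{0.01}\sqrt{p/n}\},\qquad g_{jl}=|B_{jl}|\,\mathbf 1\{|B_{jl}|>1\}.
\]
To \emph{probe} coordinate $l$ is to draw a uniform threshold in $[-1,1]$ and record $\chi=1$ if $x_l$ exceeds it, and $\chi=-1$ otherwise. A probe is a single threshold split on $X_l$, and $\E\chi=x_l$.

\begin{itemize}
\item \emph{First round.} Probe a Poisson$(k_0)$ number of independent, uniformly chosen coordinates. For $\sigma=\pm1$, compute
\begin{equation}\label{e:weights}
L_j^\sigma=\exp\Big(-q\sum_lg_{jl}\Big)\prod_{\text{probes }(l,\chi)}(1+g_{jl}+\sigma\chi B_{jl}),\qquad
w_j=\frac{L_j^+-L_j^-}2\,\mathbf 1\{j\in J\}.
\end{equation}
\item \emph{Second round with weights $w$.} Draw $k_0$ independent coordinates $j$ with probabilities $|w_j|/\|w\|_1$ and probe them. Return $\|w\|_1$ times the average of $\operatorname{sign}(w_j)\chi$, or zero if $w=0$.
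\end{itemize}
The second round estimates $\ip xw$, concentrating its questions on covariates about which the first answers are unusually suggestive. The shift $g$ keeps $L_j^\sigma$ nonnegative without changing its mean.

Fix an odd integer $R\ge6a$. The \emph{adaptive candidate} is the median of $R$ independent repetitions of the two rounds on $x$. The econometrician also takes $N'$ contrasts and simulates $R$ first rounds on each of them, with $x$ replaced by minus one half of the contrast. Each of the resulting $RN'$ weight vectors $w'$ gives a \emph{linear candidate}, namely one second round on the new patient with weights $w'$. These candidates protect against differences in means. First rounds are stopped after $3k_0$ probes. All random numbers are drawn once, so every candidate is a deterministic tree of depth at most $4Rk_0$.

\paragraph{Selection.} Choose the candidate, cutoff and orientation that minimize the sum of the two error rates on $N'$ fresh patients from each group. A new patient is assigned to the group $\hat s$ that wins all its pairwise tests, or to an arbitrary group if there is none. The rule prescribes a treatment maximizing $\hat\tau_d(\hat s)$. To respect the total budget $k$, take
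\begin{equation}\label{e:budget}
k_0=\lfloor\eta^2k\rfloor\ \text{ for panels},\qquad
k_0=\big\lfloor\min\{\eta^2k/(4R),\,C_*p/\sqrt n\}\big\rfloor\ \text{ for trees},
\end{equation}
where $C_*$ is a large constant. If $k_0$ is below the range in Lemma \ref{l:pair}, return a constant rule. The tree need not be stored: its next question can be computed with a number of arithmetic operations polynomial in $N$ and $p$.

\section{Results}

Let $\mathcal P$ be the set of populations satisfying Assumptions \ref{a:causal}--\ref{a:sep}. For $\star\in\{\panel,\tree\}$, define
\[
\mathcal R_\star(N,p,k)=\inf_{\hat\pi}\sup_{P\in\mathcal P}\E\operatorname{Reg}(\hat\pi),
\]
where the infimum is over all possibly randomized maps from the sample to $\Pi_\star(k)$. Put
\[
\mathcal E_{\panel}=\frac{k^2n}{p^2},\qquad\mathcal E_{\tree}=\frac{k^2n\log n}{p^2}.
\]
Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $(a,\eta,\kappa,\gamma)$, and $N\ge N_0$.

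\begin{lemma}\label{l:cluster}
Under Assumptions \ref{a:causal}--\ref{a:growth}, the procedure of Section \ref{s:class} recovers the true partition of the sample with probability at least $1-C/N$.
\end{lemma}

\begin{lemma}\label{l:pair}
Suppose Assumptions \ref{a:conc}--\ref{a:growth} hold. Apply Section \ref{s:rule} to two true groups with at least $\eta N/2$ sampled patients each. Let $\operatorname{Err}$ be the sum of the two error probabilities of the selected test.
\begin{enumerate}
\item[(i)] For panels with $p/\sqrt n\le k_0\le p$,
\[
\E\operatorname{Err}\le C\big(e^{-ck_0^2n/p^2}+N^{-1}\log N\big).
\]
\item[(ii)] For trees with $p/\sqrt{n\log n}\le k_0\le C_*p/\sqrt n$,
\[
\E\operatorname{Err}\le C\big(e^{-ck_0^2n\log n/p^2}+N^{-1}\log N\big).
\]
Here $C$ and $N_0$ may depend on $C_*$, but $c$ does not.
\end{enumerate}
\end{lemma}

\begin{theorem}[Minimax regret of feasible rules]\label{t:main}
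Suppose Assumption \ref{a:growth} holds, and let $1\le k\le p$ and $\star\in\{\panel,\tree\}$.
\begin{enumerate}
\item[(i)] For every $P\in\mathcal P$, the rule of Section 3 belongs to $\Pi_\star(k)$ and satisfies
\[
\E\operatorname{Reg}(\hat\pi)\le C\big(N^{-1/2}+e^{-c\mathcal E_\star}\big).
\]
\item[(ii)] There are absolute constants $\kappa_0,\gamma_0>0$ such that, if $\kappa\ge\kappa_0$, $\gamma\le\gamma_0$ and $\eta\le1/(2|\mathcal D|)$, then
\[
\mathcal R_\star(N,p,k)\ge c\big(N^{-1/2}+e^{-C\mathcal E_\star}\big).
\]
Under the same conditions, $\mathcal R_\star\ge\frac12-o(1)$ if $N\to\infty$ and $\mathcal E_\star\to0$. Both bounds remain valid if $\mathcal P$ is restricted to populations with two centered Gaussian groups and $S_1,\dots,S_N$ are observed.
\end{enumerate}
\end{theorem}

\begin{theorem}[Value of branching in a given population]\label{t:info}
Let $P_0=N(\mu_0,\Omega_0)$ and $P_1=N(\mu_1,\Omega_1)$ be laws on $\mathbb R^p$ whose covariance eigenvalues lie in $[1/b,b]$. For $2\le k\le p$, let
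\[
\Phi_k=\max_{|T|=k}\big\{\|(\Omega_1-\Omega_0)_T\|_F^2+\|(\mu_1-\mu_0)_T\|^2\big\}.
\]
Define the information of a rule as the Kullback--Leibler divergence between the laws, under $P_0$ and $P_1$, of the sequence of values that it reads. The largest information of a panel of size $k$ lies between $c\Phi_k$ and $C\Phi_k$. The information of any rule in $\Pi_{\tree}(k)$ is at most $C\Phi_k\log p$. These constants depend only on $b$.
\end{theorem}

\begin{corollary}[Required length of a guideline]\label{c:length}
Suppose the conditions of Theorem \ref{t:main}(ii) hold.
\begin{enumerate}
\item[(i)] As $N\to\infty$, $\mathcal R_{\tree}\to0$ if and only if $k\sqrt{n\log n}/p\to\infty$, and $\mathcal R_{\panel}\to0$ if and only if $k\sqrt n/p\to\infty$.
\item[(ii)] Let $k_{\tree}=p/\sqrt n$ and $k_{\panel}=p\sqrt{(\log n)/n}$. Then $\mathcal R_\star\le CN^{-1/2}$ when $k\ge Ck_\star$, whereas $\mathcal R_\star\ge cN^{-1/4}$ when $k\le ck_\star$.
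\end{enumerate}
\end{corollary}

Lemma \ref{l:cluster} shows that, under these assumptions, recovering every sampled patient's group does not require $p/N\to\infty$. Theorem \ref{t:main} shows that this recovery is not the binding constraint. There are budgets for which the sample is classified perfectly and every $\tau_d(s)$ is estimated at the root-$N$ rate, yet every way of learning a guideline has worst-case regret near $1/2$ or above. In the populations used for that bound, $1/2$ is the regret of ignoring the covariates altogether.

The exponent has a simple interpretation when $N\le p$. A panel of $k$ covariates contains about $k^2$ pairs. In the hard case, each pair has a covariance difference of order $p^{-1/2}$, estimated with an error of order $N^{-1/2}$. The estimated quadratic score then has signal $k^2/p$ and noise $k/\sqrt N$, and the square of their ratio is $k^2N/p^2$. A tree gains a logarithm by selecting unusually informative follow-up questions. Theorem \ref{t:info} shows that, for well-conditioned Gaussian groups, no amount of branching multiplies the information by more than $O(\log p)$.

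\section{Discussion and Conclusion}

Under Assumptions \ref{a:causal}--\ref{a:growth}, the worst-case cost of making a latent-group policy rule feasible is governed by a single quantity: $k^2n/p^2$ for panels and $k^2n\log n/p^2$ for trees. A population can be easy to classify with all covariates and still admit no short guideline. When $p>N$, a larger cohort reduces the required length, in addition to improving the estimated treatment effects.

The results have several limitations. First, the lower bounds are worst-case statements. Groups that differ strongly in a few identifiable covariates admit much shorter guidelines, and the unspecified constants allow no verdict on any particular tree, including the one estimated by Langevin (2026a). Second, the budget counts questions. The optimal tree may have very many leaves, so it is better viewed as a computerized questionnaire than as a printed chart. Third, I assume perfect adherence and exclude strong within-group factors. The exact constant in the exponent, and the case in which $\gamma$ shrinks with $N$, are not determined here.

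\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Aaronson, S. and A. Ambainis (2018). Forrelation: A problem that optimally separates quantum from classical computing. \emph{SIAM Journal on Computing} 47.

Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electronic Communications in Probability} 20.

arXiv:2612.25043 (2026). Symmetric quantum speedups come in even powers, and one quantum query has a sharp classical cost. Preprint.

Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89.

Bansal, N. and M. Sinha (2021). $k$-Forrelation optimally separates quantum and classical query complexity. \emph{STOC}. arXiv:2008.07003.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9.

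Bravyi, S., D. Gosset, D. Grier, and L. Schaeffer (2021). Classical algorithms for Forrelation. arXiv:2102.06963.

Castro, R., G. Lugosi, and P.-A. Savalle (2014). Detection of correlations with adaptive sensing. \emph{IEEE Transactions on Information Theory} 60.

Chen, X. and A. Y. Zhang (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.

Couillet, R. and F. Benaych-Georges (2016). Kernel spectral clustering of large dimensional data. \emph{Electronic Journal of Statistics} 10.

de la Pe\~na, V., M. Klass, and T. L. Lai (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. \emph{Annals of Probability} 32.

Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.

Langevin, R. (2026a). Policy learning with observational data: The case of Hepatitis C treatment for HIV/HCV co-infected patients. arXiv:2605.16593.

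Langevin, R. (2026b). Bias-reduced estimation of finite mixtures: An application to latent group structures in panel data. arXiv:2601.20197.

Last, G. and M. Penrose (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probability Theory and Related Fields} 150.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics} 50.

Opocher, G. (2026). Better measurement or larger samples? Data collection for policy learning with unobserved heterogeneity. arXiv:2604.07181.

Saha, A., S. Bates, and D. Shah (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press.

Zhang, Y., E. Levina, and J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika} 104.

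Zhou, Z., S. Athey, and S. Wager (2023). Offline multi-action policy learning: Generalization and optimization. \emph{Operations Research} 71.

\endgroup

\appendix
\section{Appendix - Proofs}

An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-L})$ for every fixed $L$. I write $\zeta\prec b$ if $|\zeta|\le n^\epsilon b$ w.h.p.\ for every fixed $\epsilon>0$. All such bounds are uniform over the populations considered. By Assumption \ref{a:growth}, they survive unions over polynomially many events in $N$ and $p$, and $\log N$, $\log p$ and $\log n$ are of the same order.

Call a centered vector \emph{concentrated} if it satisfies the inequality of Assumption \ref{a:conc} with $\kappa$ replaced by a constant $C$. Subvectors of concentrated vectors are concentrated. So is the difference of two independent concentrated vectors, as one sees by conditioning on each in turn. I use four standard facts, in which $\xi$ is concentrated.
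\begin{enumerate}
\item[(F1)] $\Pr[|\ip\xi v|\ge u]\le2\exp(-cu^2/\|v\|^2)$. In particular, $\|\Var\xi\|\le C$.
\item[(F2)] For any matrix $M$, $\Pr[|\xi^\top M\xi-\E\xi^\top M\xi|\ge u]\le2\exp(-c\min\{u^2/\|M\|_F^2,\,u/\|M\|\})$ (Adamczak, 2015).
\item[(F3)] In dimension $m$, the average of $r$ independent copies of $\xi\xi^\top$ is within $C(\sqrt{m/r}+m/r)$ of $\Var\xi$ in operator norm, with probability at least $1-2e^{-m}$ (Vershynin, 2012, Remark 5.40).
\item[(F4)] If $r$ independent centered variables have $L^m$ norms at most $C_mb$ for every $m$, their average is $\prec b/\sqrt r$. This follows from the Marcinkiewicz--Zygmund and Markov inequalities.
\end{enumerate}

\subsection{Proof of Lemma \ref{l:cluster}}

\begin{proof}
W.h.p.\ every group has at least $\eta N/2$ members. By (F1), $\ip{Z_i}{Z_l}-\ip{\mu_{S_i}}{\mu_{S_l}}\prec\sqrt p$ for $i\ne l$. Thus, w.h.p., Step 1 joins all patients of the same group, and its components induce an equivalence relation $\sim$ on groups such that
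\begin{equation}\label{e:adm}
u\sim v\quad\Longrightarrow\quad\max_s|\ip{\mu_u-\mu_v}{\mu_s}|\le2\eta^{-1}n^{0.01}\sqrt p .
\end{equation}
Taking $s=u$ and $s=v$ gives $\|\mu_u-\mu_v\|^2\le Cn^{0.01}\sqrt p$. There are boundedly many equivalence relations. It therefore suffices to fix one that satisfies \eqref{e:adm} and to analyze Steps 2 and 3 with the i.i.d.\ vectors
\[
U_r=p^{-1/2}(Z_{2r-1}-Z_{2r})\,\mathbf 1\{S_{2r-1}\sim S_{2r}\}.
\]
Let $U$ denote one of them. For $z\in[-1,1]^p$, put $b(z)=1+p^{-1/2}\max_{u\sim v}|\ip z{\mu_u-\mu_v}|$. By (F1),
\[
\|U\|\le2,\qquad\|z^\top U\|_{L^m}\le C_mb(z),\qquad\sup_{\|v\|=1}\|v^\top U\|_{L^4}\le Cn^{0.005}p^{-1/4}.
\]
Also $b(\mu_s)\le Cn^{0.01}$ and $\|b(Z_i)\|_{L^m}\le C_mn^{0.01}$.

Let $h(z,z')=\E\ip{\varphi(z^\top U)}{\varphi(z'^\top U)}$. Conditioning on $Z_i,Z_j$ and using (F4) gives $K_{ij}-h(Z_i,Z_j)\prec n^{0.04}N^{-1/2}$. For fixed $z'$, write $\omega=z'^\top U$. Then
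\[
h(\mu_s+\xi,z')=h(\mu_s,z')+\ip v\xi+\xi^\top M\xi,
\]
where $v=\E[(\omega+2\omega^2\mu_s^\top U)U]$ and $M=\E[\omega^2UU^\top]\succeq0$. The bounds above, H\"older's inequality and $\|M\|_F^2\le\|M\|\tr M$ yield
\[
\|v\|+\|M\|_F\le Cb(z')^2n^{0.015}p^{-1/4}.
\]
Apply (F1) and (F2) to each argument of $h$ in turn. This shows that $h(Z_i,Z_j)-\Theta_{S_iS_j}\prec n^{0.04}p^{-1/4}$, where
\[
\Theta_{ss'}=\E\ip{f_s(U)}{f_{s'}(U)},\qquad f_s(U)=\big(\mu_s^\top U,\ (\mu_s^\top U)^2+U^\top\Sigma_sU\big).
\]
Hence $\max_{i\ne j}|K_{ij}-\Theta_{S_iS_j}|=o(1)$ w.h.p.

It remains to separate the rows of $\Theta$. Let $s\ne s'$ and $\Delta=\Sigma_s-\Sigma_{s'}$. By Assumption \ref{a:sep}, some $u\in\{s,s'\}$ has $|\tr(\Sigma_u\Delta)|\ge\gamma p/2$. Let $\E_u$ denote expectation given that both patients forming $U$ belong to group $u$, an event of probability at least $\eta^2$. On this event, $U$ is centered with covariance $2\Sigma_u/p$. Therefore
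\[
\gamma\le|\E_uU^\top\Delta U|\le\E_u\big[\|f_s-f_{s'}\|\,(1+|(\mu_s+\mu_{s'})^\top U|)\big]\le C\big(\E_u\|f_s-f_{s'}\|^2\big)^{1/2}.
\]
So $\Theta_{ss}-2\Theta_{ss'}+\Theta_{s's'}=\E\|f_s-f_{s'}\|^2\ge4c_1$ for a suitable constant $c_1>0$. Rows $s$ and $s'$ of $\Theta$ thus differ by at least $2c_1$ in some entry, and Step 3 is correct w.h.p.
\end{proof}

\subsection{An Auxiliary Lemma on the First Round}

\begin{lemma}\label{l:round}
Fix $x\in[-1,1]^p$, a symmetric matrix $B$ and a set $J$. Let $w$ be given by \eqref{e:weights}, with an untruncated Poisson$(qp)$ number of probes. Put
\[
y=qP_JBx,\quad\alpha^2=q\max_j\|B_j\|^2,\quad\beta^2=q\max_j\sum_lg_{jl}^2,\quad\Gamma_{jl}=\exp\{q(B^2)_{jl}\}-1,
\]
and suppose that $\|y\|_\infty\le\rho\le1$. Then:
\begin{enumerate}
\item[(i)] $\Gamma\succeq0$, $\tr\Gamma\le pe^{\alpha^2}$ and $\|\Gamma\|\le q\|B\|^2e^{\alpha^2}$.
\item[(ii)] For $v\in[-2,2]^p$, we have $\E\ip vw=\ip v{\sinh y}$ and
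\[
\sd\ip vw\le\max_{\sigma=\pm1}\big\|\Gamma^{1/2}P_J(v\circ e^{\sigma y})\big\|+Ce^{2\alpha^2}\sqrt p\,\big(\beta\sqrt q\,\|B\|+\rho\beta^2/\sqrt q\big).
\]
\item[(iii)] $\E\|w\|^2\le Cpe^{4\alpha^2}$. Moreover, $\|w\|_1\le W$ for a variable $W$ with $\E W\le2p$ and
\[
\sd W\le Ce^{2\alpha^2}\sqrt p\,\big(\sqrt q\,\|B\|+\beta^2/\sqrt q\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The probes form a Poisson process on $[p]\times\{\pm1\}$ with intensity $\nu(l,\chi)=q(1+\chi x_l)/2$. For a function $h$ on this space, let $M(h)=e^{-\int h\,d\nu}\prod_{\text{probes}}(1+h)$. The Poisson generating functional gives $\E M(h)=1$ and $\E M(h)M(h')=\exp\ip h{h'}_\nu$. Expanding the exponential yields the usual chaos identity (see Last and Penrose, 2011):
\begin{equation}\label{e:chaos}
\Var\Big(\sum_ia_iM(h_i)\Big)=\sum_{m\ge1}\frac1{m!}\Big\|\sum_ia_ih_i^{\otimes m}\Big\|^2 .
\end{equation}
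Set $b_j(l,\chi)=\chi B_{jl}$ and $g_j(l,\chi)=g_{jl}$. For $j\in J$,
\[
L_j^\sigma=e^{\sigma y_j}M(g_j+\sigma b_j)\ge0,\qquad\|b_j\|_\nu\le\alpha,\qquad\|g_j\|_\nu\le\beta\le\alpha .
\]
This gives the formula for the mean and the bound on $\E\|w\|^2$.

The Gram matrix of the $b_j$ is $qB^2$, whatever the value of $x$. The matrix $g$ is symmetric and its nonzero entries exceed one, so $\|g\|\le\max_j\sum_lg_{jl}\le\beta^2/q$. The Gram matrix of the $g_j$ therefore has norm at most $\beta^4/q$. For any vectors $u_j,u_j'$ and scalars $a_j$,
\begin{equation}\label{e:schur}
\Big\|\sum_ja_j\,u_j\otimes u_j'\Big\|\le\|\operatorname{Gram}(u)\|^{1/2}\,\|a\|\,\max_j\|u_j'\|,
\end{equation}
which is an instance of $\|M_1M_2\|_F\le\|M_1\|\|M_2\|_F$. Since $\Gamma$ is the Gram matrix of the vectors $\bigoplus_{m\ge1}b_j^{\otimes m}/\sqrt{m!}$, part (i) follows.

For (ii), write
\[
\ip vw=\frac12\sum_\sigma\sum_{j\in J}\sigma v_je^{\sigma y_j}M(g_j+\sigma b_j).
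\]
In \eqref{e:chaos}, expand $(g_j+\sigma b_j)^{\otimes m}$ into $2^m$ words in the letters $g_j$ and $b_j$. By the triangle inequality, the standard deviation is at most the sum of three contributions.
\begin{itemize}
\item The words containing only $b_j$ contribute at most the first term of (ii).
\item For the word containing only $g_j$, the two signs combine into the coefficients $v_j\sinh y_j$, whose Euclidean norm is at most $C\rho\sqrt p$. By \eqref{e:schur}, its norm at level $m$ is at most $C\rho\sqrt p\,(\beta^2/\sqrt q)\,\alpha^{m-1}$.
\item For a word containing both letters, apply \eqref{e:schur} with one occurrence of $b_j$ as $u_j$. Its norm is at most $C\sqrt p\,\sqrt q\,\|B\|\,\beta\alpha^{m-2}$.
\end{itemize}
Since $\sum_{m\ge i}4^m\alpha^{2(m-i)}/m!\le4^ie^{4\alpha^2}$ for $i=1,2$, summing over levels proves (ii).

Finally, take $W=\frac12\sum_{j\in J}(L_j^++L_j^-)$. Then $\|w\|_1\le W$ and $\E W=\sum_{j\in J}\cosh y_j\le2p$. For each sign, \eqref{e:schur} with $u_j=g_j+\sigma b_j$ bounds the norm at level $m$ by $C\sqrt p\,(\sqrt q\|B\|+\beta^2/\sqrt q)(2\alpha)^{m-1}$. Summing over levels proves (iii).
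\end{proof}

\subsection{Proof of Lemma \ref{l:pair}}

\begin{proof}
Write $\Delta=\Sigma_1-\Sigma_2$ and $\delta=\mu_1-\mu_2$, so that $\|\Delta\|\le C$ and $\|\delta\|\le2\sqrt p$. For a new patient of group $s$,
\[
x=\bar x_s+\xi,\qquad\bar x_1=0,\qquad\bar x_2=-\delta/2,\qquad\Var\xi=(\Sigma_s+\Sigma_1)/4 .
\]
The vector $\xi\in[-2,2]^p$ is concentrated and is independent of $A$ and of all contrasts.

I first deal with the selection step. Suppose that a class of events has at most $H$ traces on any $2N'$ points. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-Ce^{-u}$, the true and empirical probabilities of every event in the class are each at most twice the other plus $C(\log H+u)/N'$. Here there are polynomially many candidates, each with one cutoff, so $\log H\le C\log N$. Consequently,
\[
\E\operatorname{Err}\le4\,\E\operatorname{Err}^*+CN^{-1}\log N,
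\]
where $\operatorname{Err}^*$ is the smallest error over all candidates, cutoffs and orientations. It suffices to exhibit one good test, and its choice may depend on the population.

\medskip\noindent\textbf{Part (i).} There are at most $4p/k_0$ blocks, and the sets $T\times T$ cover $[p]^2$. Hence one of the sets $T$ has
\[
\Phi:=\|\Delta_T\|_F^2\ge\gamma k_0^2/(16p)\ge\gamma/16 .
\]
Fix this nonrandom set. Since $n\le p$ and $k_0\le p$,
\begin{equation}\label{e:panelexp}
\min\Big\{\frac{\Phi^2}{\Phi+k_0^2/n},\ \frac{\Phi}{1+k_0/n}\Big\}\ge c\,\frac{k_0^2n}{p^2}.
\end{equation}
By (F3), w.h.p.\ $\|(\hat\Sigma_s)_T\|\le C(1+k_0/n)$ and $\|A_T\|_F^2\le C(\Phi+k_0^2/n)$. For the latter bound, use $\|A_T-\Delta_T\|\le C\sqrt{k_0/n}$ if $k_0\le n$, and $\operatorname{rank}A\le n$ otherwise. By (F2) and (F4), w.h.p.\ $\tr(A_T\Delta_T)\ge\Phi/2$ and $\delta_T^\top(\hat\Sigma_s)_T\delta_T\le C\|\delta_T\|^2$. Hence
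\[
|\delta_T^\top A_T\delta_T|\le C\|\delta_T\|^2,\qquad\|A_T\delta_T\|^2\le C(1+k_0/n)\|\delta_T\|^2 .
\]

Suppose that $\|\delta_T\|^2\le c_2\Phi$, with $c_2$ small. The means of $x_T^\top A_Tx_T$ in the two groups differ by
\[
\tfrac14\big\{\tr(A_T\Delta_T)-\delta_T^\top A_T\delta_T\big\}\ge\Phi/16 .
\]
Apply (F2) to the quadratic term in $\xi$ and (F1) to the linear term. By \eqref{e:panelexp}, the midpoint cutoff has error at most $Ce^{-ck_0^2n/p^2}$.

Suppose instead that $\|\delta_T\|^2>c_2\Phi$. By (F4), w.h.p.\ $\bar\delta_T^\top\delta_T\ge\|\delta_T\|^2/2$. Also $\|\bar\delta_T-\delta_T\|^2\prec k_0/n$, and $k_0\ge\sqrt n$, so w.h.p.\ $\|\bar\delta_T\|^2\le2\|\delta_T\|^2+k_0^2/n$. By (F1) and \eqref{e:panelexp}, the statistic $\bar\delta_T^\top x_T$ attains the same error bound. This proves (i).

\medskip\noindent\textbf{Part (ii).} A first round is truncated with probability at most $e^{-k_0}$, so truncation can be ignored. Let $\lambda=q\theta$ and $\Lambda=\gamma\lambda p/100$. By \eqref{e:param} and the range of $k_0$,
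\begin{equation}\label{e:scales}
\lambda^2=t^2qn/p,\qquad\Lambda\ge cn^{1/4}\sqrt p,\qquad k_0\lambda^2=c_0k_0^2n\log n/p^2 .
\end{equation}

\emph{Step 1: the estimated matrix.} By (F3), w.h.p.\ $\|\hat\Sigma_s\|\le Cp/n$. The diagonal entries of $\hat\Sigma_s$ are at most $2$, so its squared row norms are at most $2\|\hat\Sigma_s\|$. Thus
\[
\|A\|\le Cp/n,\qquad\max_j\|A_j\|^2\le Cp/n,\qquad\|A\|_F\le Cp/\sqrt n .
\]
For every nonrandom $v$ and every $j$, (F1) and (F4) give
\begin{equation}\label{e:entry}
((A-\Delta)v)_j\prec\|v\|/\sqrt n .
\end{equation}
In particular, $A_{jl}-\Delta_{jl}\prec n^{-1/2}$. Since $1/\theta\ge n^{-0.26}$, w.h.p.\ every entry with $|B_{jl}|>1$ satisfies $|A_{jl}|\le2|\Delta_{jl}|$. In the notation of Lemma \ref{l:round}, it follows that
\begin{equation}\label{e:ab}
\alpha^2\le Ct^2,\qquad\beta^2\le Ct^2n/p,\qquad\sqrt q\,\|B\|\le Ct\sqrt{p/n}.
\end{equation}
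Choose $c_0$ so that $e^{2\alpha^2}\le n^{0.01}$. This choice does not depend on $C_*$.

By (F1) and \eqref{e:entry}, both $(A(\hat\delta-\delta))_j$ and $((A-\Delta)\delta)_j$ are $\prec\sqrt{p/n}$. Hence, w.h.p.,
\begin{equation}\label{e:J}
\|P_JA\delta\|_\infty\le2n^{0.01}\sqrt{p/n},
\end{equation}
while every $j\notin J$ has $|(\Delta\delta)_j|\ge\frac12n^{0.01}\sqrt{p/n}$. As $\|\Delta\delta\|^2\le Cp$, this gives $|J^c|\le Cn^{0.98}$. Now apply \eqref{e:entry} with $v=\Delta_j$ for each $j$, to obtain
\[
\tr(P_JA\Delta)\ge\|\Delta\|_F^2-C|J^c|-o(p)\ge\gamma p/2 .
\]
The numbers $\psi_s=\tr\{P_JA(\Sigma_s+\Sigma_1)\}/4$ therefore satisfy
\begin{equation}\label{e:gap}
\lambda\psi_1-\lambda\psi_2\ge\gamma\lambda p/8>12\Lambda .
\end{equation}
From now on, condition on $A$ and $J$ with these properties.

\emph{Step 2: the new patient.} Let $y=\lambda P_JAx$. By (F1), \eqref{e:scales} and \eqref{e:J}, w.h.p.
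\[
\|y\|_\infty\le\rho:=2n^{0.01}t\sqrt q\le n^{-0.23}.
\]
By (F2), $\xi^\top P_JA\xi-\psi_s\prec p/\sqrt n$. By (F1) and \eqref{e:J}, $\xi^\top P_JA\bar x_s\prec n^{0.01}p/\sqrt n$. So, w.h.p.,
\begin{equation}\label{e:linear}
\ip\xi y=\lambda\psi_s+o(\Lambda).
\end{equation}

The vector $y$ depends on $\xi$, but it lies in the fixed set
\[
\mathcal Y=\{u\in\operatorname{range}(P_JA):\|u\|_\infty\le\rho\}.
\]
This is a ball in a normed space of dimension at most $n$. It has a $p^{-2}$-net for $\|\cdot\|_\infty$ with at most $(3p^2)^n\le e^{Cn\log n}$ points. Fix a point $u$ of the net. We have $\|\sinh u-u\|\le\sqrt p\,\rho^3$. The function $\xi\mapsto\|\Gamma^{1/2}P_J(\xi\circ e^{\sigma u})\|$ is convex, has Lipschitz constant at most $3\|\Gamma\|^{1/2}$, and has mean at most $C(\tr\Gamma)^{1/2}$. Concentration and a union bound show that, w.h.p., for all points of the net and both signs,
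\begin{align*}
|\ip\xi{\sinh u-u}|&\le C\sqrt{n\log n}\,\sqrt p\,\rho^3=o(\sqrt p),\\
\|\Gamma^{1/2}P_J(\xi\circ e^{\sigma u})\|&\le C\big(\tr\Gamma+\|\Gamma\|\,n\log n\big)^{1/2}\le Cte^{\alpha^2/2}\sqrt{p\log n}.
\end{align*}
The last inequality uses Lemma \ref{l:round}(i) and \eqref{e:ab}. It is here that the rank of $A$ offsets its large operator norm. Since $\xi$ has bounded entries, passing from the net to all of $\mathcal Y$ changes the left sides by $o(1)$. Both bounds thus hold at $u=y$.

\emph{Step 3: the two rounds.} Fix $x$ with the properties found in Step 2. Lemma \ref{l:round}(ii) with $v=\xi$, together with \eqref{e:ab} and \eqref{e:linear}, shows that over the randomness of a first round,
\[
\E\ip\xi w=\lambda\psi_s+o(\Lambda),\qquad\sd\ip\xi w\le n^{0.03}\sqrt p .
\]
Part (iii) of that lemma gives $\E\|w\|^2\le Cn^{0.02}p$ and
\[
\sd W\le Cn^{0.01}p\,\big(t/\sqrt n+t^2/\sqrt{k_0}\big)\le n^{-0.23}p .
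\]
Call $w$ \emph{regular} if $\|w\|_1\le3p$ and $\|w\|\le n^{1/5}\sqrt p$. By \eqref{e:scales} and the Chebyshev and Markov inequalities,
\begin{equation}\label{e:first}
\Pr\big[w\text{ is regular and }|\ip\xi w-\lambda\psi_s|\le\Lambda\ \big|\ x\big]\ge1-n^{-1/3}.
\end{equation}
For any $x$ and any regular $w$, the output $\hat F$ of a second round is an average of $k_0$ independent variables with mean $\ip xw$ and absolute value at most $3p$. Hoeffding's inequality gives
\begin{equation}\label{e:second}
\Pr\big[|\hat F-\ip xw|>\Lambda/3\ \big|\ x,w\big]\le2\exp\{-k_0\Lambda^2/(162p^2)\}=:\varepsilon .
\end{equation}
By \eqref{e:scales}, $\varepsilon=2\exp(-ck_0^2n\log n/p^2)$, with $c$ independent of $C_*$.

\emph{Step 4: the unknown means.} It remains to handle the term $\ip{\bar x_2}w$, which is present for patients of group $2$. A \emph{run} consists of a vector distributed as $x$ in group $2$, together with $R$ first rounds on it. Call a run \emph{revealing} if one of its weight vectors is regular and satisfies $|\ip{\bar x_2}w|>\Lambda$. Given $A$ and $J$, the $N'$ simulated runs and the run on a new patient of group $2$ are i.i.d.

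Suppose that a simulated run is revealing, with weight vector $w'$. This vector is independent of the new patient's $\xi$, so $\ip\xi{w'}\prec n^{1/5}\sqrt p$, which is $o(\Lambda)$ w.h.p. The values of $\ip x{w'}$ in the two groups are thus within $o(\Lambda)$ of two numbers that are more than $\Lambda$ apart. By \eqref{e:second}, the linear candidate based on $w'$ has expected error at most $2\varepsilon+C/N$.

If no simulated run is revealing, use the adaptive candidate with cutoff $\lambda(\psi_1+\psi_2)/2$. The probability that no simulated run is revealing while the new run is revealing is at most $\max_{0\le u\le1}u(1-u)^{N'}\le1/N'$. Outside this event, any repetition for which the event in \eqref{e:first} occurs and that in \eqref{e:second} does not satisfies $|\hat F-\lambda\psi_s|\le3\Lambda$. By \eqref{e:gap}, it falls on the correct side of the cutoff. The repetitions are independent given $x$. The probability that at least half of them fail one of these two requirements is therefore at most
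\[
2^R\min\{1,n^{-1/3}+\varepsilon\}^{R/2}\le C(N^{-1}+\varepsilon),
\]
because $R\ge6a$ and $n^a\ge N$. Adding the two cases gives $\E\operatorname{Err}^*\le C(\varepsilon+1/N)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}[Proof of (i)]
There are at most $\eta^{-2}$ pairs of groups, so \eqref{e:budget} ensures that the rule belongs to $\Pi_\star(k)$. Regret never exceeds one. If $k_0$ is below the range of Lemma \ref{l:pair}, then $\mathcal E_\star\le C$ and there is nothing to prove. Otherwise, Lemma \ref{l:cluster} allows us to analyze the rule built from the true groups, at a cost of $C/N$.

By Assumption \ref{a:causal}, the mean outcome in cell $(s,d)$ is $\E[Y(d)\mid S=s]$, and w.h.p.\ every cell contains at least $\eta N/2$ patients. Hence $\E\max_{s,d}|\hat\tau_d(s)-\tau_d(s)|\le CN^{-1/2}$. A correctly classified patient loses at most twice this maximum, so
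\[
\E\operatorname{Reg}(\hat\pi)\le CN^{-1/2}+\Pr[\hat s\ne S].
\]
A patient is misclassified only if one of the pairwise tests involving the true group errs. Apply Lemma \ref{l:pair} conditionally on the sampled groups. If $k_0$ is given by a term proportional to $k$ in \eqref{e:budget}, this is the desired bound. If $k_0=\lfloor C_*p/\sqrt n\rfloor$, the exponential term in Lemma \ref{l:pair}(ii) is at most $1/N$ once $C_*$ is large enough.
\end{proof}

\begin{proof}[Proof of (ii)]
The proof uses Theorem \ref{t:info}, which is proved independently in the next subsection.

\emph{Step 1: a family of populations.} Let $m=\lfloor p/2\rfloor$, and let $G$ be a $p\times m$ matrix with independent $N(0,1/m)$ entries. Take two equally likely groups, labelled $0$ and $1$. With independent standard Gaussian vectors $u\in\mathbb R^m$ and $\zeta\in\mathbb R^p$, set
\[
X^\circ=\sqrt2\,\zeta\ \text{ in group }0,\qquad X^\circ=Gu+\zeta\ \text{ in group }1,\qquad X=X^\circ/b_0,
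\]
where $b_0\ge1$ is an absolute constant. Let $D$ be uniform on $\mathcal D$ and independent of everything else, and let $Y(d)=\mathbf 1\{d=S\}$. Assumption \ref{a:causal} holds, and $\operatorname{Reg}(\pi)=\Pr[\pi(X)\ne S]$.

With probability at least $1-e^{-cp}$, we have $\|G\|\le3$. The two covariance matrices of $X^\circ$ then have eigenvalues in $[1,10]$. Clipping is $1$-Lipschitz, so Gaussian concentration gives Assumption \ref{a:conc} with an absolute constant $\kappa_0$. The difference of the two matrices is $GG^\top-I$, whose squared Frobenius norm is at least $p-m\ge p/2$.

To account for clipping, let $V=X^\circ-b_0Z$. In either group, $V$ is centered, $\|\Var V\|\le10$ by the Gaussian Poincar\'e inequality, and $\E\|V\|^2\le\epsilon(b_0)p$, where $\epsilon(b_0)\to0$ as $b_0\to\infty$. Applying Cauchy--Schwarz row by row shows that $\E VX^{\circ\top}$ and $\E VV^\top$ have squared Frobenius norms at most $10\epsilon(b_0)p$. Thus
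\[
\|b_0^2\Var Z-\Var X^\circ\|_F\le3\sqrt{10\epsilon(b_0)p}.
\]
For $b_0$ large enough, Assumption \ref{a:sep} holds with an absolute constant $\gamma_0$. Consequently, the worst-case regret of any procedure is at least its regret averaged over $G$, minus $e^{-cp}$. Rescaling does not affect what a rule can read, so I work with $X^\circ$.

\emph{Step 2: what the sample reveals.} Let $r=\min(N,m)$. Let the columns of $O$ be an orthonormal basis of the span of the sampled factors $u_1,\dots,u_N$, which has dimension $r$ almost surely. Put $H=GO$. Let $\mathcal F$ be generated by $H$, by all $(S_i,D_i,u_i,\zeta_i)$, and by the procedure's own randomness. The sample, its group labels and the learned rule are all $\mathcal F$-measurable.

The matrix $H$ has independent $N(0,1/m)$ entries. Given $\mathcal F$, the restriction of $G$ to the orthogonal complement of the span retains its prior law. A new patient of group $0$ therefore has conditional law $P_0=N(0,2I)$. A new patient of group $1$ has the conditional law $P_1$ of
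\[
Hv+\sigma\zeta,\qquad v\sim N(0,I_r),\qquad\sigma^2\sim1+\chi^2_{m-r}/m,
\]
where $v$, $\sigma$ and $\zeta$ are independent.

Let $\bar\sigma^2=2-r/m$ and $Q=N(0,\bar\sigma^2I+HH^\top)$. A tilde will denote the law of the sequence read by the learned rule. Given $(v,\sigma)$, the coordinates are independent. Replacing $\sigma$ by $\bar\sigma$ changes each of them by the divergence $(z-1-\log z)/2\le(\sigma^2-\bar\sigma^2)^2/2$, where $z=\sigma^2/\bar\sigma^2\ge1/2$. The expectation of this bound is at most $1/m$. The chain rule, convexity of the divergence and Pinsker's inequality give
\begin{equation}\label{e:tv}
\operatorname{TV}(\tilde P_1,\tilde Q)\le\sqrt{k/m}\le C(\mathcal E_\star/n)^{1/4}.
\end{equation}

\emph{Step 3: no set of covariates is unusually informative.} The covariances of $Q$ and $P_0$ differ by $(hh^\top-rI)/m$, where $h=\sqrt mH$ is standard Gaussian. Let $k_1=\min\{p,k+\lceil\log p\rceil\}$. For $|T|=k_1$, let $s_1,\dots,s_{k_1}$ be the singular values of the submatrix of $h$ with rows in $T$, padded with zeros. Then
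\[
\|(hh^\top-rI)_T\|_F^2=\sum_i(s_i^2-r)^2,
\]
and this quantity has expectation $k_1(k_1+1)r$.

For $\ell=2,4$, let $f_\ell=(\sum_i|s_i-\sqrt r|^\ell)^{1/\ell}$. Both functions are $1$-Lipschitz in $h$ by Mirsky's inequality. Since $r(s-\sqrt r)^2$ and $(s-\sqrt r)^4$ are both at most $(s^2-r)^2$, we have $\E f_2^2\le2k_1^2$ and $\E f_4^4\le2k_1^2r$. By Gaussian concentration and a union bound, with probability at least $1-2p^{-k_1}$,
\[
f_2\le\sqrt2\,k_1+2\sqrt{k_1\log p},\qquad f_4\le(2k_1^2r)^{1/4}+2\sqrt{k_1\log p}
\]
for all $T$. As $k_1\ge\log p$ and $r\ge\log^2p$, it follows that
\[
\sum_i(s_i^2-r)^2\le8rf_2^2+2f_4^4\le Ck_1^2r .
\]
Thus, outside an $\mathcal F$-measurable event of probability at most $C/n$, we have $\|H\|\le3$, and the pair $(P_0,Q)$ has $\Phi_{k_1}\le C(k^2+\log^2p)n/p^2$. Theorem \ref{t:info}, with $b=11$, gives for either class of rules
\[
\operatorname{KL}(\tilde P_0\|\tilde Q)\le C_0(\mathcal E_\star+n^{-1/2}).
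\]

\emph{Step 4: conclusion.} Given $\mathcal F$, the probability that the rule fails to prescribe $S$ is at least $\frac12\{1-\operatorname{TV}(\tilde P_0,\tilde P_1)\}$. Pinsker's inequality and \eqref{e:tv} show that $\mathcal R_\star\ge\frac12-o(1)$ when $\mathcal E_\star\to0$. The inequality $1-\operatorname{TV}\ge\frac12e^{-\operatorname{KL}}$ gives
\[
\mathcal R_\star\ge ce^{-C_0\mathcal E_\star}-C(\mathcal E_\star/n)^{1/4}-C/n .
\]
If $\mathcal E_\star\le(\log n)/(8C_0)$, the first term dominates, and $\mathcal R_\star\ge ce^{-C_0\mathcal E_\star}$ for a smaller $c$. Otherwise $e^{-4aC_0\mathcal E_\star}\le N^{-1/2}$. In both cases, it only remains to prove that $\mathcal R_\star\ge cN^{-1/2}$.

For this, fix any $G$ with $\|G\|\le3$ and change the outcomes. Let $Y(d)=1/2$ for $d\ne1$. Let $Y(1)$ be independent of everything else and Bernoulli with mean $\frac12+\epsilon$ or $\frac12-\epsilon$, where $\epsilon=1/(4\sqrt N)$. The divergence between the two laws of the labelled sample is at most $16N\epsilon^2=1$. The two expected regrets are $\epsilon\Pr[\hat\pi(X)\ne1]$ and $\epsilon\Pr[\hat\pi(X)=1]$, so their sum is at least $\epsilon/(2e)$.
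\end{proof}

\subsection{Proof of Theorem \ref{t:info}}

\begin{proof}
Translate so that $\mu_0=0$, and write $\delta=\mu_1$ and $\Delta=\Omega_1-\Omega_0$. We may assume that $\Phi_k>0$, since otherwise the two laws coincide. We may also assume that the rule reads exactly $k$ distinct coordinates, since further reading cannot reduce its information. Let $T$ be the random set that it reads, and let $\mathcal T$ be the sequence of readings. All expectations are under $P_0$.

The event that the rule follows a given sequence of coordinates depends only on those coordinates. Hence the likelihood ratio of $\mathcal T$, and the conditional law of $X$ given $\mathcal T$, are computed as though $T$ were fixed. Put
\[
u=\Omega_{0,T}^{-1}X_T,\qquad z_j=\Delta_{jT}u,\qquad v_j=\Delta_{jT}\Omega_{0,T}^{-1}\Delta_{Tj}\qquad(j\in[p]),
\]
where $\Delta_{jT}$ is row $j$ restricted to $T$. For the submatrices indexed by $T$, use
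\[
\Omega_1^{-1}-\Omega_0^{-1}=-\Omega_0^{-1}\Delta\Omega_0^{-1}+\Omega_0^{-1}\Delta\Omega_1^{-1}\Delta\Omega_0^{-1},\qquad\log\det(\Omega_0^{-1}\Omega_1)\le\tr(\Omega_0^{-1}\Delta).
\]
Together with $\Omega_{1,T}^{-1}X_T=u-\Omega_{1,T}^{-1}z_T$, these show that twice the log likelihood ratio of $P_0$ to $P_1$ is at most
\[
-\big\{u^\top\Delta_Tu-\tr(\Omega_{0,T}^{-1}\Delta_T)\big\}-2\delta_T^\top u+(z_T+\delta_T)^\top\Omega_{1,T}^{-1}(z_T+\delta_T).
\]
Let $U=\Omega_0^{-1}X$. By Gaussian conditioning, the expression in braces equals $\E[U^\top\Delta U-\tr(\Omega_0^{-1}\Delta)\mid\mathcal T]$, and $\delta_T^\top u=\E[\delta^\top U\mid\mathcal T]$. Both have mean zero. The information is therefore at most
\begin{equation}\label{e:kl}
b\,\big(\E\|z_T\|^2+\Phi_k\big).
\end{equation}

For a panel, $\E\|z_T\|^2=\sum_{j\in T}v_j\le b\Phi_k$, which gives the upper bound. Twice its information equals $\sum_i(\ell_i-1-\log\ell_i)+\delta_T^\top\Omega_{1,T}^{-1}\delta_T$, where the $\ell_i\in[b^{-2},b^2]$ are the eigenvalues of $\Omega_{1,T}^{-1}\Omega_{0,T}$. This is at least $c(\|\Delta_T\|_F^2+\|\delta_T\|^2)$, which gives the lower bound.

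For a tree, note that $z_j=\E[(\Delta U)_j\mid\mathcal T]$ is the final value of a martingale started at zero. Its increments are conditionally Gaussian, and their conditional variances add up to $v_j$. Thus $\E\exp(\vartheta z_j-\vartheta^2v_j/2)=1$ for every real $\vartheta$. Let $\bar v=\Phi_k/k$. Integrating over $\vartheta\sim N(0,1/\bar v)$, as in de la Pe\~na et al.\ (2004), yields
\[
\E\Big[\Big(\frac{\bar v}{v_j+\bar v}\Big)^{1/2}\exp\Big\{\frac{z_j^2}{2(v_j+\bar v)}\Big\}\Big]=1 .
\]
Because $k\ge2$, every squared entry of $\Delta$ is at most $\Phi_k$, so $v_j\le bk\Phi_k=bk^2\bar v$. Summing over $j$ and using Jensen's inequality gives
\[
\E\max_{j\le p}\frac{z_j^2}{v_j+\bar v}\le2\log\big(p\sqrt{1+bk^2}\big)\le C\log p .
\]
On every path, $\sum_{j\in T}(v_j+\bar v)\le(b+1)\Phi_k$. Hence $\E\|z_T\|^2\le C\Phi_k\log p$, and \eqref{e:kl} completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{c:length}}

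\begin{proof}
By Theorem \ref{t:main}, $\mathcal R_\star\to0$ if and only if $\mathcal E_\star\to\infty$, which is (i). For (ii), observe that $\mathcal E_\star=(k/k_\star)^2\log n$ and $N^{1/a}\le n\le N$. The exponential term in the upper bound is thus at most $N^{-1/2}$ when $k/k_\star$ exceeds a large constant. The one in the lower bound is at least $N^{-1/4}$ when $k/k_\star$ is below a small constant.
\end{proof}

\end{document}
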